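# A Direct Coupling Coherent Quantum Observer for All Variables of a Single Qubit, with a Sharp Bound on Convergence Rate and Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a direct coupling quantum observer can converge while leaving a single qubit plant almost undisturbed. The plant has zero Hamiltonian and output matrix $C_p$. The observer is any finite collection of oscillators with a positive definite Hamiltonian and frequencies at most $\Omega$, prepared independently of the plant in any state of finite energy. Let $\theta/T$ bound the root mean square error of the time average over every interval of length $T$. The least $\theta$ compatible with a root mean square disturbance $\eta$ is shown to be asymptotic to $4\sqrt2\,\|C_p\|_*/(\Omega\eta)$ as $\eta\to0$, where $\|\cdot\|_*$ is the nuclear norm. In particular, three oscillators can estimate all three spin operators in time average while almost preserving them for all time. If non-commuting variables must be both preserved and estimated, the best accuracy after time $T$ is of exact order $(\Omega T)^{-1/2}$.

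## I. Introduction

A coherent quantum observer is a quantum system whose variables follow those of a quantum plant without any intervening measurement. Observers driven by the output field of the plant were introduced in [1], [2], [3]. The papers [4], [5] replace this field by an interaction Hamiltonian. The combined system is then closed, and convergence is sought in time average.

In [5], the plant is a qubit with zero Hamiltonian and the observer is one oscillator. One chosen spin variable stays constant, and the time average of the observer output approaches it at the rate $1/T$. The other spin variables are disturbed, an effect which Remark 2 of [5] compares with quantum measurement. The later qubit observers of [6], [7] also concern one variable. For linear plants, [8] estimates several variables under the assumption that they commute. For oscillator plants, [9] bounds the back-action from above in terms of the coupling and studies a discounted mean square design problem.

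In this paper, we ask how far the two conclusions of [5], preservation and convergence, can be improved. We keep the zero plant Hamiltonian, the positive definite observer Hamiltonian and the bilinear coupling of [5]. We allow any number of modes and any independent initial observer state of finite energy.

We first construct an observer for an arbitrary set of spin variables, whose disturbance can be made arbitrarily small uniformly in time (Theorem 1). We then show that, in the limit of small disturbance, no observer in this class has a better trade-off between disturbance and convergence, even by a constant factor (Theorem 2). It follows that the rate $T^{-1}$ must fall to $T^{-1/2}$ when non-commuting variables are to be both preserved and estimated (Theorem 3).

The main difficulty is in the lower bound. It does not assume weak coupling, and the initial state may be squeezed, non-Gaussian or highly excited. Weak coupling is instead deduced from small disturbance, by comparing two copies of the plant attached to the same observer.

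Several ingredients have precedents. The Hamiltonian in our construction is of linear Jahn–Teller type [10], and its parity symmetry is of the kind used in [11]. The distinction between dressing a spin and destroying its coherence is discussed in [12]. The bound is in the spirit of the error–disturbance relations of [13], which concern a single measurement and involve no bandwidth or averaging time. The idea that an interaction mediated between two qubits forces some decoherence appears in [14] for an environment in equilibrium.

## II. Quantum Systems

The plant has Hilbert space $\mathbb C^2$ and variables $x_p=(\sigma_1,\sigma_2,\sigma_3)^T$, where

$$\sigma_i\sigma_j=\delta_{ij}+\mathbf i\sum_l\epsilon_{ijl}\sigma_l .$$

We also write $\sigma_0=I$. The plant Hamiltonian is zero. The variables to be estimated are $z_p=C_px_p$, where $C_p\in\mathbb R^{m\times3}$ has rank $r\ge1$ and nonzero singular values $\nu_1\ge\dots\ge\nu_r$. Thus $\|C_p\|_*=\sum_j\nu_j$. Euclidean and Frobenius norms are denoted by $|\cdot|$.

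The observer has $n$ modes, with variables $x_o$ satisfying

$$[x_o,x_o^T]=2\mathbf iJ,\qquad J=I_n\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Its Hamiltonian is $\mathcal H_o=\frac12x_o^TR_ox_o$ with $R_o>0$, and its output is $z_o=C_ox_o$. The matrix $A_o=2JR_o$ has eigenvalues $\pm\mathbf i\omega_k$ with $\omega_k>0$. We call $\Omega=\max_k\omega_k$ the *bandwidth*. By Williamson's normal form, there are annihilation operators $a_k$ for which, up to an additive constant,

$$\mathcal H_o=\sum_k\omega_ka_k^*a_k .$$

## III. Direct Coupling Coherent Quantum Observers

The two systems are joined by a coupling matrix $R_c\in\mathbb R^{3\times2n}$, giving the total Hamiltonian

$$\mathcal H_a=\mathcal H_o+\sum_{j=1}^3\sigma_jB_j,\qquad B=R_cx_o .$$

There are vectors $b_k\in\mathbb C^3$ and $c_k\in\mathbb C^m$ such that

$$B=\sum_k(b_ka_k+\bar b_ka_k^*),\qquad z_o=\sum_k(c_ka_k+\bar c_ka_k^*).$$

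The coupling is $\mathcal H_o$-bounded with relative bound zero. Hence $U(t)=e^{-\mathbf i\mathcal H_at}$ preserves the domain and the form domain of $\mathcal H_o$. We write $X(t)=U(t)^*XU(t)$.

The initial observer state $\rho_o$ has finite energy and is regarded as part of the design. For a vector $X$ of operators, let

$$\|X\|_\rho^2=\sum_i\operatorname{tr}(\rho X_i^*X_i),\qquad \rho=\tfrac12I\otimes\rho_o .$$

This is the mean square of $X$ averaged over pure plant states. The mean square in any particular plant state is at most twice as large.

**Definition 1.** For $0\le T_0<T_1$, the *disturbance* and the *convergence constant* of an observer are

$$\eta(T_1)=\sup_{s,t\in[0,T_1]}\|x_p(t)-x_p(s)\|_\rho,$$

$$\theta(T_0,T_1)=\sup_{s,t\in[T_0,T_1]}\Big\|\int_s^t\big(z_p(u)-z_o(u)\big)du\Big\|_\rho .$$

Their values over the whole half line are denoted by $\eta_\infty$ and $\theta_\infty$.

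Thus the time averaged error over any interval of length $T$ is at most $\theta_\infty/T$. If $\theta_\infty<\infty$, the convergence condition of [5] holds in the norm $\|\cdot\|_\rho$.

Let $\phi$ be a purification of $\rho_o$, and define $V\chi=\chi\otimes\phi$ for $\chi\in\mathbb C^2$. Then $\|X\|_\rho$ is the norm of $XV$ for the inner product $\langle F,F'\rangle=\frac12\operatorname{tr}F^*F'$, summed over components. Since $\sigma_lV=V\sigma_l$,

$$(\sigma_l(t)-\sigma_l)V=U(t)^*\big(\sigma_lU(t)V-U(t)V\sigma_l\big). \tag{1}$$

## IV. Constructing an Observer for Several Plant Variables

Rotations of $x_p$ and orthogonal transformations of the outputs preserve the Pauli relations and the quantities in Definition 1. We may therefore take $z_p=(\nu_1\sigma_1,\dots,\nu_r\sigma_r)^T$.

We use $r$ modes in their vacuum state, with $q_j=a_j+a_j^*$ and $p_j=-\mathbf i(a_j-a_j^*)$. For $\lambda>0$, put $\lambda_j=\lambda\sqrt{\nu_j}$ and

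$$\mathcal H_a=\sum_{j=1}^r\omega_j\big(a_j^*a_j+\lambda_j\sigma_jq_j\big),\qquad z_{o,j}=-\frac{\nu_j}{2\lambda_j}q_j. \tag{2}$$

We first bound the convergence constant. Since $\dot p_j=-\omega_j(q_j+2\lambda_j\sigma_j)$,

$$\int_s^t(z_{p,j}-z_{o,j})du=\frac{\nu_j}{2\lambda_j\omega_j}\big(p_j(s)-p_j(t)\big). \tag{3}$$

Let $n_j(t)$ be the mean of $a_j^*a_j$ at time $t$. The mean energy is conserved and is initially zero. Hence $\sum_j\omega_jn_j\le2\sum_j\omega_j\lambda_j\sqrt{n_j}$, and the Cauchy–Schwarz inequality gives

$$\sum_j\omega_jn_j(t)\le4\sum_j\omega_j\lambda_j^2\quad\text{for all }t. \tag{4}$$

Also, $\|p_j(t)\|_\rho\le1+2\sqrt{n_j(t)}$. It follows that

$$\theta_\infty\le\frac{\|C_p\|_*^{1/2}}{\lambda\min_j\omega_j}\,\big(1+O(\lambda)\big). \tag{5}$$

We next bound the disturbance. Here a second order energy splitting would accumulate over time, so we need an exact degeneracy. For $l=1,2,3$, define

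$$\Pi_l=(-1)^{\sum_{j\ne l}a_j^*a_j},\qquad \Sigma_l=\sigma_l\Pi_l. \tag{6}$$

Conjugation by $\Sigma_l$ reverses both $\sigma_j$ and $q_j$ if $j\ne l$, and neither if $j=l$. Thus $\Sigma_l$ commutes with $\mathcal H_a$. The involutions $\Sigma_1$ and $\Sigma_2$ anticommute, so every eigenvalue of $\mathcal H_a$ has even multiplicity.

Now fix distinct frequencies in $(\Omega/2,\Omega]$. At $\lambda=0$, the numbers $0,\omega_1,\dots,\omega_r$ are isolated double eigenvalues of $\mathcal H_a$. By analytic perturbation theory [15, Ch. VII], their spectral projections are analytic in $\lambda$ near zero and retain rank two. By even multiplicity, none of these eigenvalues splits.

Call the perturbed eigenvalues $E_0,\dots,E_r$, and shift $\mathcal H_a$ by a constant so that $E_0=0$. The first order formula for the projection $P_0$ belonging to $E_0$ gives

$$V=P_0V+\sum_j\lambda_j\sigma_ja_j^*V+O(\lambda^2).$$

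The other projections move by $O(\lambda)$. Hence, for each fixed plant operator $X$,

$$U(t)Xa_j^*V=e^{-\mathbf iE_jt}Xa_j^*V+O(\lambda)$$

uniformly in $t\in\mathbb R$. Consequently,

$$U(t)V=V+\sum_j\lambda_j(e^{-\mathbf iE_jt}-1)\sigma_ja_j^*V+O(\lambda^2).$$

Substitution into (1) gives, again uniformly in $t$,

$$(\sigma_l(t)-\sigma_l)V=\sum_j\lambda_j(1-e^{\mathbf iE_jt})[\sigma_l,\sigma_j]a_j^*V+O(\lambda^2).$$

The terms with different $j$ are orthogonal, and $\sum_l\|[\sigma_l,\sigma_j]\|_\rho^2=8$. Subtracting the formulas at two times yields

$$\eta_\infty\le4\sqrt2\,\lambda\|C_p\|_*^{1/2}+O(\lambda^2). \tag{7}$$

The distinct frequencies may be fixed as close to $\Omega$ as we wish, with the largest equal to $\Omega$. Therefore, (5) and (7) prove the following result.

**Theorem 1.** *Consider the plant of Section II and let $\kappa>4\sqrt2\|C_p\|_*$. For every $\Omega>0$ and every $\eta>0$ below a threshold depending only on $\kappa$ and $C_p$, there is an $r$ mode observer (2) of bandwidth $\Omega$, started in the vacuum, such that*

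$$\eta_\infty\le\eta,\qquad \theta_\infty\le\frac{\kappa}{\Omega\eta}.$$

**Remark 1.** For $C_p=I$, the time averaged outputs approximate all three initial spin operators, and none of these operators is destroyed. Thus the measurement-like behavior described in [5, Remark 2] can be avoided. This does not provide a joint measurement of the spin operators. The time averages are themselves non-commuting operators, formed from observer variables at different times.

## V. A Lower Bound for Observers of Arbitrary Order

We now show that the constant in Theorem 1 cannot be reduced. Define

$$\Lambda_\omega(t,s)=\int_0^t\!\!\int_0^s\sin\omega(u-v)\,dv\,du .$$

The integral over $[0,\tau/2]^2$ vanishes, and $\sin x\ge x/2$ on $[0,1]$. Hence

$$\Lambda_\omega(\tau,\tau/2)\ge\omega\tau^3/16\qquad(0<\omega,\tau\le1). \tag{8}$$

### A. An uncertainty inequality on a finite interval

The following lemma will be applied to both the plant and the observer. The averaging weights in its proof are those of the classical interpolation proof of Bernstein's inequality [16]. Inner products are conjugate linear in the first argument.

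**Lemma 1.** *Let $L\ge1$ and $0<\varepsilon<1$. There is a $\tau=\tau(L,\varepsilon)$ with the following property. Let $d_k\ge0$ and $0<\omega_k\le1$ be finitely many numbers. Let $\psi$ be a continuous curve in a Hilbert space such that, for $s,t\in[0,\tau]$,*

$$\|\psi(t)-\psi(s)\|\le D,\qquad \Big|\operatorname{Im}\langle\psi(t),\psi(s)\rangle+\sum_kd_k\Lambda_{\omega_k}(t,s)\Big|\le e .$$

*Then*

$$4(1-\varepsilon)\sum_k\frac{d_k}{\omega_k}\min(1,L^2\omega_k^2)\le D^2+\tau e .$$

*Proof.* Let $N$ be a positive integer and $\tau=5N$. For $0<\ell\le\pi N$ and $0\le t\le N$, put $\psi_\ell(t)=\psi(t+\ell)-\psi(t)$. Up to an error of at most $4e$,

$$-\operatorname{Im}\langle\psi_\ell(t),\psi_\ell(s)\rangle=\sum_kd_k\frac{2(1-\cos\omega_k\ell)}{\omega_k^2}\sin\omega_k(t-s).$$

Let $\hat\psi_\ell(\xi)=\int_0^Ne^{\mathbf i\xi t}\psi_\ell(t)dt$. By Plancherel's theorem,

$$\begin{aligned}
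D^2&\ge\frac1{2\pi N}\int_0^2\big(\|\hat\psi_\ell(-\xi)\|^2-\|\hat\psi_\ell(\xi)\|^2\big)d\xi\\
&=-\frac1{\pi N}\int_0^2\!\int_0^N\!\!\int_0^N\sin\xi(t-s)\,\operatorname{Im}\langle\psi_\ell(t),\psi_\ell(s)\rangle\,dt\,ds\,d\xi .
\end{aligned}$$

The error $4e$ contributes at most $3Ne$. Write $\Phi_N(\xi)=(1-\cos N\xi)/(\pi N\xi^2)$. A term $\sin\omega(t-s)$ with $0<\omega\le1$ contributes

$$\int_{-\omega}^{\omega}\Phi_N-\int_{2-\omega}^{2+\omega}\Phi_N\ \ge\ F_N(\omega):=\int_{-N\omega}^{N\omega}\frac{1-\cos x}{\pi x^2}dx-\frac{4\omega}{\pi N}.$$

Now sum over $\ell=j\pi$, for odd $j\le N$, with weights $8/(\pi j)^2$. These weights add to at most one, so

$$\sum_kd_k\frac{P_N(\omega_k)F_N(\omega_k)}{\omega_k^2}\le D^2+3Ne,\qquad P_N(\omega)=\sum_{j\le N,\ j\text{ odd}}\frac{16(1-\cos j\pi\omega)}{\pi^2j^2}.$$

The Fourier series of $|\omega|$ shows that $P_N(\omega)\to4\omega$ on $[0,1]$. The functions $P_N(\omega)/(4\omega^2)$ and $F_N(\omega)/\omega$ extend continuously to $[0,1]$. Both increase with $N$ to $1/\omega$, with limit $+\infty$ at zero. By compactness, for large $N$ both exceed $\sqrt{1-\varepsilon}\,\min(L,1/\omega)$ throughout $[0,1]$. Multiplying these two bounds proves the lemma. ∎

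Now fix $\kappa>0$. Suppose that there is a sequence of observers, initial states and intervals along which

$$\eta(T_1)\to0,\qquad \frac{\theta(T_0,T_1)}{T_1-T_0}\to0,\qquad \Omega\,\theta(T_0,T_1)\,\eta(T_1)<\kappa. \tag{9}$$

We will show that $\kappa\ge4\sqrt2\|C_p\|_*$.

Choose positive upper bounds $\eta$ and $\theta$ for the two quantities in Definition 1, so that (9) still holds. Choose the unit of time so that $\kappa/(\theta\eta)=1$. Then

$$\omega_k\le1,\qquad \theta\eta=\kappa,\qquad \theta\to\infty,\qquad T_1-T_0\to\infty .$$

Below, constants in $O(\cdot)$ depend only on $\kappa$, $C_p$ and any displayed subscripts. In particular, they do not depend on the observer order or state. We fix $L$ and $\varepsilon$, and write $w_k=\min(1,L^2\omega_k^2)$.

### B. Small disturbance forces weak coupling

Let $B^0(u)=e^{\mathbf i\mathcal H_ou}Be^{-\mathbf i\mathcal H_ou}$. Then $[B_i^0(u),B_j^0(v)]=h_{ij}(u-v)$, where

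$$h(u)=2\mathbf i\operatorname{Im}\sum_kb_kb_k^\dagger e^{-\mathbf i\omega_ku}.$$

Real and imaginary parts of matrices are taken entrywise. Define

$$\gamma(t,s)=\int_0^t\!\!\int_0^sh(u-v)\,dv\,du,\qquad \Gamma(\tau)=\sum_{i,j}\int_0^\tau\!\!\int_0^\tau|h_{ij}(u-v)|\,dv\,du .$$

In particular, $\operatorname{tr}\gamma=-2\mathbf i\sum_k|b_k|^2\Lambda_{\omega_k}$.

Expand $\sigma_l(t)=\sum_{\mu=0}^3\sigma_\mu\otimes O_{l\mu}(t)$, where the $O_{l\mu}(t)$ are bounded self-adjoint observer operators. Put

$$Y_i(t)=\frac14\sum_{l,\mu=1}^3\epsilon_{il\mu}O_{l\mu}(t).$$

Then $Y_i(0)=0$. Orthogonality of the Pauli matrices gives, for $s,t\le T_1$,

$$\sum_i\|(Y_i(t)-Y_i(s))\phi\|^2\le\frac18\sum_{l,\mu}\|(O_{l\mu}(t)-O_{l\mu}(s))\phi\|^2\le\frac{\eta^2}8. \tag{10}$$

We claim that, for $s,t\le\tau\le T_1$ and $\Gamma=\Gamma(\tau)$,

$$\langle\phi,[Y_i(t),Y_j(s)]\phi\rangle=\gamma_{ij}(t,s)+O(\eta\Gamma+\Gamma^2). \tag{11}$$

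To prove this, take two copies of the plant and a single copy of the observer. For $d=1,2$, let $\mathcal H_a^{(d)}$ couple the observer to copy $d$ only. Put

$$W_d(t)=e^{\mathbf i\mathcal H_ot}e^{-\mathbf i\mathcal H_a^{(d)}t},\qquad \sigma_l^{(d)}(t)=W_d(t)^*\sigma_l^{(d)}W_d(t).$$

On the domain of $\mathcal H_o$, we have $\mathbf i\dot W_d=\sum_i\sigma_i^{(d)}B_i^0(t)W_d$. The linear equation for the observer variables gives

$$W_2(s)^*B_i^0(t)W_2(s)=B_i^0(t)-\mathbf i\sum_j\int_0^sh_{ij}(t-v)\sigma_j^{(2)}(v)\,dv .$$

Hence the unitary operator $G=W_1(t)^*W_2(s)^*W_1(t)W_2(s)$, which equals $I$ at $t=0$, satisfies

$$\partial_tG=-\sum_{i,j}\int_0^sh_{ij}(t-v)\,W_1(t)^*\sigma_i^{(1)}\sigma_j^{(2)}(v)W_1(t)\,dv\ G. \tag{12}$$

The right side is bounded, and integration gives $\|G-I\|\le\Gamma$. Equivalently, $\|[W_1(t),W_2(s)]\|\le\Gamma$ for all $s,t\le\tau$. Since $W_1(t)$ commutes with $\sigma_j^{(2)}$, it commutes with $\sigma_j^{(2)}(v)$ up to an error $2\Gamma$. Using these bounds in (12), we obtain, in operator norm,

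$$G=I-Q+O(\Gamma^2),\qquad Q=\sum_{i,j}\int_0^t\!\!\int_0^sh_{ij}(u-v)\sigma_i^{(1)}(u)\sigma_j^{(2)}(v)\,dv\,du .$$

Let $X=\sigma_l^{(1)}(t)$, $X'=\sigma_{l'}^{(2)}(s)$ and $W=W_2(s)W_1(t)$. Then

$$X=W^*\sigma_l^{(1)}W,\qquad GX'G^*=W^*\sigma_{l'}^{(2)}W,$$

so these two operators commute. Since $GX'G^*=X'-[Q,X']+O(\Gamma^2)$,

$$[X,X']=[X,[Q,X']]+O(\Gamma^2). \tag{13}$$

On the subspace $\mathbb C^2\otimes\mathbb C^2\otimes\phi$, each $\sigma_i^{(d)}(u)$ differs from $\sigma_i^{(d)}$ by $O(\eta)$. The operators $\sigma_i^{(d)}$ preserve this subspace. In a product of four evolved spin operators acting on it, we may therefore replace the factors by their initial values, from right to left, with total error $O(\eta)$. Taking the partial expectation of (13) in $\phi$ gives

$$\sum_{\mu,\mu'}\sigma_\mu\otimes\sigma_{\mu'}\,\langle\phi,[O_{l\mu}(t),O_{l'\mu'}(s)]\phi\rangle=\sum_{i,j}\gamma_{ij}(t,s)\,[\sigma_l,\sigma_i]\otimes[\sigma_j,\sigma_{l'}]+O(\eta\Gamma+\Gamma^2).$$

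For $\mu,\mu'\ge1$, the coefficient of $\sigma_\mu\otimes\sigma_{\mu'}$ in the sum on the right is $4\sum_{i,j}\epsilon_{il\mu}\epsilon_{jl'\mu'}\gamma_{ij}$. The definition of $Y_i$ now gives (11).

We next show that $\Gamma$ is small. Put

$$\beta=\sum_k\omega_k|b_k|^2,\qquad y(\tau)=|h(0)|\tau^2+\beta\tau^3 .$$

Since $|h(u)-h(0)|\le2\beta|u|$, we have $\Gamma(\tau)=O(y(\tau))$. For $\tau\le1$, the same estimate and (8) give

$$|\gamma(\tau,\tau)|\ge|h(0)|\tau^2-2\beta\tau^3,\qquad |\operatorname{tr}\gamma(\tau,\tau/2)|\ge\beta\tau^3/8 .$$

By (10), the left side of (11) has modulus at most $\eta^2/4$. Hence there is an absolute constant $K$ such that

$$y(\tau)\le K\big(\eta^2+\eta\,y(\tau)+y(\tau)^2\big),\qquad 0\le\tau\le1 .$$

For small $\eta$, this excludes the value $y(\tau)=2K\eta^2$. As $y$ is continuous and $y(0)=0$, we conclude that $y(1)<2K\eta^2$. Therefore,

$$\beta=O(\eta^2),\qquad \Gamma(\tau)=O_\tau(\eta^2). \tag{14}$$

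The error in (11) is thus $O_\tau(\eta^3)$. We apply Lemma 1 to $\psi(t)=(Y_i(t)\phi)_{i=1}^3$, with $d_k=|b_k|^2$ and $D^2=\eta^2/8$. This gives

$$\sum_k\frac{|b_k|^2}{\omega_k}w_k\le\frac{\eta^2(1+o(1))}{32(1-\varepsilon)}. \tag{15}$$

### C. Fast convergence restricts the output gain

Solving $\dot a_k=-\mathbf i\omega_ka_k-\mathbf ib_k^\dagger x_p$ from time $s$ gives, for either sign of $u$,

$$z_o(s+u)=z_s(u)+\int_0^ug(u-v)x_p(s+v)\,dv, \tag{16}$$

where

$$z_s(u)=C_oe^{A_ou}x_o(s),\qquad g(u)=2\operatorname{Im}\sum_kc_kb_k^\dagger e^{-\mathbf i\omega_ku}.$$

Define

$$\alpha=\sum_k\omega_k|c_k|^2,\qquad \zeta=|g(0)|+\sqrt{\alpha\beta},\qquad Z_s(u)=\int_0^uz_s(v)dv .$$

The Cauchy–Schwarz inequality gives $|g(u)-g(0)|\le2\sqrt{\alpha\beta}\,|u|$. Suppose that $s$, $s+u$ and $s+u'$ lie in $[T_0,T_1]$, with $|u|,|u'|\le\tau$. Since $x_p$ is bounded, (16) implies

$$\|Z_s(u)-Z_s(u')\|_\rho\le\theta+O_\tau(1+\zeta). \tag{17}$$

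The commutation relations at time $s$ also give the exact identity

$$\operatorname{Im}\langle Z_s(u)V,Z_s(u')V\rangle=-\sum_k|c_k|^2\Lambda_{\omega_k}(u,u'). \tag{18}$$

Taking $(u,u')=(1,1/2)$ and using (8), we obtain $\sqrt\alpha=O(\theta+1+\zeta)$. By (14),

$$\sqrt{\alpha\beta}=O\big(\eta(\theta+1+\zeta)\big). \tag{19}$$

To bound $g(0)$, we use correlations with the initial plant variables. For a vector $X$ of operators, let $M(X)$ be the matrix with entries $\langle\sigma_lV,X_iV\rangle$ in position $(i,l)$. Then $|M(X)|\le\|X\|_\rho$, and $M(x_p(t))=I+O(\eta)$ for $t\le T_1$.

If $X$ is a real linear function of $x_o(s)$ at one time $s\le T_1$, we have the stronger bound

$$M(X)=O(\eta\|X\|_\rho). \tag{20}$$

Indeed, write $U(s)V\chi=\sum_{\mu=0}^3\sigma_\mu\chi\otimes\phi_\mu$. Equation (1) gives $8\sum_{\mu\ge1}\|\phi_\mu\|^2\le\eta^2$. For a component $X_i=U(s)^*X^\circ U(s)$, with $X^\circ$ acting on the observer,

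$$\|X_i\|_\rho^2=\sum_\mu\|X^\circ\phi_\mu\|^2,\qquad M(X)_{il}=\sum_{\mu,\mu'}\tfrac12\operatorname{tr}(\sigma_l\sigma_\mu\sigma_{\mu'})\langle\phi_\mu,X^\circ\phi_{\mu'}\rangle .$$

The term $\mu=\mu'=0$ vanishes. Every other term contains a vector of norm $O(\eta)$, and $X^\circ$ can be moved onto the other vector. This proves (20).

Let $S(u)=\int_0^ug(v)dv$. Applying $M$ to (16), for $|u|\le\tau$, gives

$$M(z_o(s+u))=M(z_s(u))+S(u)+O_\tau(\eta\zeta). \tag{21}$$

Integrate $M(z_o)$ over $[T_0,T_0+1]$ in two ways, using (21) with $s=T_0$ and with $s=T_0+1$. By (17) and (20), the two results imply

$$\int_0^1S(u)du-\int_{-1}^0S(u)du=O\big(\eta(\theta+1+\zeta)\big).$$

The left side equals $g(0)+O(\sqrt{\alpha\beta})$. Together with (19), this gives $\zeta=O(\eta(\theta+1+\zeta))$. Since $\eta\to0$ and $\eta\theta=\kappa$, it follows that $\zeta=O(1)$.

The right side of (17) is therefore $\theta(1+o(1))$ for fixed $\tau$. By (18), Lemma 1 applies to $\psi(u)=Z_{T_0}(u)V$ with $d_k=|c_k|^2$ and $e=0$. Hence

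$$\sum_k\frac{|c_k|^2}{\omega_k}w_k\le\frac{\theta^2(1+o(1))}{4(1-\varepsilon)}. \tag{22}$$

### D. Comparison with the plant output

Let $f(u)=(L-|u|)/L^2$ on $[-L,L]$, and take $s\in[T_0+L,T_1-L]$. Then

$$\int f(u)z_s(u)du=\frac1{L^2}\int_0^L\big(Z_s(u)-Z_s(-u)\big)du .$$

By (17), this has norm at most $(\theta+O_L(1))/L$. It is a linear function of $x_o(s)$, so (20) and (21) give

$$\int f(u)M(z_o(s+u))du=K_L+O(1/L)+O_L(\eta), \tag{23}$$

where

$$K_L=\int f(u)S(u)du=-2\operatorname{Re}\sum_k\frac{c_kb_k^\dagger}{\omega_k}\left(1-\frac{\sin^2(\omega_kL/2)}{(\omega_kL/2)^2}\right).$$

Now average (23) over $s\in[T_0+L,T_1-L]$. By the definition of $\theta$, the left side becomes

$$C_p+O(\eta)+O\Big(\frac{\theta}{T_1-T_0-2L}\Big)=C_p+o(1).$$

The factor in parentheses in $K_L$ lies in $[0,w_k]$, and $\|\operatorname{Re}(c_kb_k^\dagger)\|_*\le|c_k||b_k|$. Thus (15), (22) and the Cauchy–Schwarz inequality give

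$$\|K_L\|_*\le2\sum_k\frac{|c_k||b_k|}{\omega_k}w_k\le\frac{\kappa(1+o(1))}{4\sqrt2\,(1-\varepsilon)} .$$

Passing to the limit along the sequence, we obtain

$$\|C_p\|_*\le\frac{\kappa}{4\sqrt2\,(1-\varepsilon)}+O(1/L).$$

Finally, let $L\to\infty$ and $\varepsilon\to0$. No sequence satisfying (9) can therefore exist when $\kappa<4\sqrt2\|C_p\|_*$. This proves our main result.

**Theorem 2.** *Consider the plant of Section II and let $0<\kappa<4\sqrt2\|C_p\|_*$. There is a $\delta>0$, depending only on $\kappa$ and $C_p$, with the following property. For every observer with $R_o>0$, of any order and in any initial state of finite energy, the conditions*

$$\eta(T_1)\le\delta,\qquad \theta(T_0,T_1)\le\delta\,(T_1-T_0)$$

*imply*

$$\Omega\,\theta(T_0,T_1)\,\eta(T_1)\ge\kappa .$$

When $\theta_\infty<\infty$, the second condition holds for large $T_1$. Hence Theorems 1 and 2 together give the exact limit

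$$\lim_{\eta\to0}\ \Omega\eta\,\inf\{\theta_\infty:\ \eta_\infty\le\eta\}=4\sqrt2\,\|C_p\|_*, \tag{24}$$

where the infimum is over observers of bandwidth at most $\Omega$ and their initial states.

**Remark 2.** For $r=1$, the observer (2) belongs to the family constructed in [5]. Thus that construction, with weak coupling, is asymptotically optimal in the sense of (24). Additional modes and squeezed initial states cannot improve its constant.

### E. The best accuracy after a given time

We now return to the two conclusions of [5]. Say that an observer has *accuracy $\Delta$ after time $T$* if

$$\sup_{t\ge0}\|z_p(t)-z_p(0)\|_\rho\le\Delta,\qquad \sup_{t\ge T}\Big\|\frac1t\int_0^tz_o(u)du-z_p(0)\Big\|_\rho\le\Delta .$$

Let $\Delta_*(T)$ be the infimum of such $\Delta$ over the observers and states in (24).

For $r=1$, the observer (2) keeps $z_p$ constant, so $\Delta_*(T)=O(1/(\Omega T))$. For any $r$, it has accuracy $\nu_1\eta_\infty+\theta_\infty/T$. Theorem 1 with $\eta=(\Omega T)^{-1/2}$ therefore gives $\Delta_*(T)=O((\Omega T)^{-1/2})$.

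Conversely, suppose that $r\ge2$ and that some observer has accuracy $\Delta$. In the coordinates of Section IV,

$$\sum_{j=1}^2\|\sigma_j(t)-\sigma_j\|_\rho^2\le\Delta^2/\nu_2^2 .$$

Also, $\sigma_3=-\mathbf i\sigma_1\sigma_2$ and

$$\big(\sigma_1(t)\sigma_2(t)-\sigma_1\sigma_2\big)V=\sigma_1(t)\big(\sigma_2(t)-\sigma_2\big)V+\big(\sigma_1(t)-\sigma_1\big)V\sigma_2 .$$

Hence $\|\sigma_3(t)-\sigma_3\|_\rho\le2\Delta/\nu_2$, and so $\eta_\infty\le6\Delta/\nu_2$.

Moreover, $\|\int_0^t(z_p-z_o)du\|_\rho\le2\Delta t$ for $t\ge T$. This gives $\theta(T,2T)\le8\Delta T$. Fix any $\kappa$ allowed in Theorem 2. If $\Delta$ is below a threshold depending only on $\kappa$ and $C_p$, that theorem yields $48\,\Omega T\Delta^2\ge\kappa\nu_2$. We have proved the following.

**Theorem 3.** *Consider the plant of Section II and the observers of Theorem 2 with bandwidth at most $\Omega$. If $C_p$ has rank one, then $\Delta_*(T)=O((\Omega T)^{-1})$. If $C_p$ has rank at least two, there are positive constants $k_1,k_2$, depending only on $C_p$, such that for all sufficiently large $\Omega T$,*

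$$k_1(\Omega T)^{-1/2}\le\Delta_*(T)\le k_2(\Omega T)^{-1/2}.$$

## VI. Illustrative Example

We take $C_p=I$ and three identical oscillators in the vacuum. With $E=I_3\otimes[\,1\ \ 0\,]$, the observer (2) is given by

$$R_o=\frac\Omega2I,\qquad R_c=\Omega\lambda E,\qquad C_o=-\frac1{2\lambda}E .$$

In this case, explicit bounds are available for every $\lambda>0$. The operators $\Sigma_l$ in (6) are conserved and satisfy $\Sigma_lV=\sigma_lV$. Hence

$$(\sigma_l(t)-\sigma_l)V=U(t)^*\sigma_l(I-\Pi_l)U(t)V .$$

Now $(I-\Pi_l)^2\le4\sum_{j\ne l}a_j^*a_j$, and (4) gives $\sum_jn_j(t)\le12\lambda^2$. Using also (3), we obtain

$$\sup_{t\ge0}\|x_p(t)-x_p(0)\|_\rho\le4\sqrt6\,\lambda,\qquad \theta_\infty\le\frac{\sqrt3\,(1+4\lambda)}{\lambda\Omega}.$$

For instance, take $R_o=I$ and $\lambda=10^{-3}$. The spin vector then stays within $0.0098$ of its initial value for all time. The time average of the output over $[0,T]$ is within $0.0098+870/T$ of that initial value.

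For a prescribed $T$, we may instead choose $\lambda^2=1/(4\sqrt2\,\Omega T)$. For the converse, accuracy $\Delta$ implies $\eta_\infty\le2\Delta$ and $\theta(T,2T)\le8\Delta T$, and Theorem 2 applies with $\kappa=16<12\sqrt2$. Thus, for all sufficiently large $\Omega T$,

$$\frac1{\sqrt{\Omega T}}\le\Delta_*(T)\le\frac{8.24}{\sqrt{\Omega T}}+\frac7{\Omega T}.$$

## VII. Conclusions

For a qubit with zero Hamiltonian, a direct coupling observer can estimate every plant variable in time average while causing an arbitrarily small disturbance for all time. The cost in convergence is given, with its exact constant, by (24). This cost cannot be reduced by increasing the order of the observer or by changing its initial state. The lower bound concerns small disturbance and positive definite observer Hamiltonians. The best performance at large disturbance, with an indefinite observer Hamiltonian, or with a nonzero plant Hamiltonian is not determined here.
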